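\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsfonts,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\WF}{\operatorname{WF}_A}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Ridge Kernels on Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dziedziul, Kryzhevich and Wieczy\'nski showed that products $g_1(\lan w,x\ran)g_2(\lan w,y\ran)$ of ridge functions with a common direction do not span a dense subspace of $C(\R^{2d})$ when $d>1$. We ask whether this obstruction survives if the data lie on a closed connected $n$-dimensional manifold in $\R^d$, and we find the exact threshold. For $d<2n$ it always survives. For $d>2n$ it disappears on a generic manifold. There every continuous symmetric kernel equals $g(x-y)+h(x+y)$, and so it is a uniform limit of linear combinations of Rahimi--Recht cosine kernels. For $d=2n$ the answer is topological: on a generic manifold the span is dense if the manifold is non-orientable, and its closure is an explicit hyperplane if the manifold is orientable.
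\end{abstract}

\maketitle

\section{Introduction}

A \textit{Mercer kernel} on a compact set $K\subset\R^d$ is a continuous symmetric function $k:K\times K\to\R$ whose Gram matrices $[k(x_i,x_j)]$ are positive semidefinite. The \textit{ridge kernels} of Dziedziul, Kryzhevich and Wieczy\'nski \cite{DKW} are the sums
\begin{equation}\label{RK}
\sum_{j=1}^m c_j\, g_j(\lan w_j,x\ran+b_j)\,g_j(\lan w_j,y\ran+b_j),\qquad c_j\ge0,\quad g_j\in C(\R).
\end{equation}
The choice $g_j=\cos$ gives the kernels of Rahimi and Recht \cite{RR}, which approximate every continuous shift-invariant positive definite kernel on $\R^d$. All linear combinations of ridge kernels belong to
\[
\calM(K)=\overline{\spa}\,\{g_1(\lan w,x\ran)g_2(\lan w,y\ran):\ w\in\R^d,\ g_1,g_2\in C(\R)\}\subset C(K\times K),
\]
where the closure is taken in the maximum norm.

Using the work of Lin and Pinkus \cite{LP}, it is shown in \cite[Theorem 3.1]{DKW} that this span is not dense in $C(\R^{2d})$ when $d>1$. The obstruction is a system of differential equations in the $2d$ variables, so it concerns sets $K$ with interior points. Data, however, are often modelled by a manifold of lower dimension, on which these equations have no direct meaning. This leads to the following notion.

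\begin{definition}
A compact set $K\subset\R^d$ is \textit{ridge complete} if $\calM(K)=C(K\times K)$.
\end{definition}

Which manifolds are ridge complete? Let $X\subset\R^d$ be a smooth connected submanifold of dimension $n\geq1$ which is closed, that is, compact and without boundary. A property is called \textit{generic} if it holds for a residual set of embeddings in the $C^\infty$ topology. We show that the answer changes at the Whitney dimension $d=2n$.

1. If $d<2n$, then $X$ is never ridge complete, and $\calM(X)$ has infinite codimension (Theorem \ref{below}).

2. If $d>2n$, then a generic $X$ is ridge complete. Moreover, every continuous symmetric function on $X\times X$ has an exact representation
\begin{equation}\label{TH}
k(x,y)=g(x-y)+h(x+y),\qquad g,h\in C(\R^d),\quad g\text{ even}.
\end{equation}
Hence it is a uniform limit of sums \eqref{RK} with $g_j=\cos$ and real $c_j$ (Theorems \ref{sparse} and \ref{generic}). This is the conclusion of \cite[Theorem 5.1]{DKW}, now without shift invariance. It also holds for almost every polynomial image, of suitable degree, of any compact set of box dimension less than $d/2$ (Corollary \ref{fractal}).

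3. If $d=2n$, then an orientable $X$ is never ridge complete, while a generic non-orientable $X$ is. For a generic oriented $X$ there is exactly one constraint:
\begin{equation}\label{hyperplane}
\calM(X)=\Big\{k\in C(X\times X):\ \int_X\int_X k(x,y)J(x,y)\,dx\,dy=0\Big\}.
\end{equation}
Here $J(x,y)$ is the determinant formed by positively oriented orthonormal bases of the tangent spaces $T_x$ and $T_y$ (Theorems \ref{below}, \ref{critical} and \ref{generic}). For instance, every Mercer kernel on a generic Klein bottle in $\R^4$ can be approximated, and this fails on every torus in $\R^4$.

We have not found this question in the literature. Tian \cite{Tian} studies the closed cone of kernels obtained from ridge atoms with nonnegative coefficients. He relates its fullness to the very restrictive condition that the atoms themselves be dense in $C(K)$. In spatial statistics, Perrin and Meiring \cite{PM} make a random field stationary by lifting its domain to a space of higher dimension. There the lifting is chosen for the purpose and only the difference $x-y$ is used. A function of $x-y$ is constant on the diagonal and is constrained by every parallelogram in $X$, and a dimension count excludes parallelograms only for $d>4n$.

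Our problem can also be read as a range problem for the X-ray transform in $\R^{1+d}$, restricted to the lines joining two parallel copies of $X$ (Lemma \ref{dual}). Range conditions for the full transform go back to John \cite{John}. See \cite{CG} for the associated mean value identities and \cite{HCD} for pairs of planar projections.

Several of our tools are borrowed. The general position argument is that of Sauer, Yorke and Casdagli \cite{SYC}. The passage from a graph with bounded paths to an exact representation comes from the theory of superpositions \cite{Sternfeld,Khavinson}, and so does our use of Baire's theorem \cite{Kahane}. The counting function in Section \ref{above} is a predimension of the kind used by Hrushovski \cite{Hrushovski}. Analytic wave front sets were applied to Radon transforms by Boman and Quinto \cite{BQ}.

\section*{\large{Obstructions to ridge completeness}}

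\section{Preliminaries}

All measures are finite signed Borel measures, and $\|\mu\|$ is the total variation. Let $\calA(K)$ be the space of measures on $K\times K$ which vanish on $\calM(K)$. By the Hahn--Banach theorem it determines $\calM(K)$. Put $I=(0,1)$ and
\[
\Phi_t(x,y)=(1-t)x+ty,\qquad t\in I.
\]

\begin{lemma}\label{dual}
A measure $\mu$ on $K\times K$ belongs to $\calA(K)$ if and only if $(\Phi_t)_*\mu=0$ for all $t\in I$.
\end{lemma}

\begin{proof}
We have $\mu\in\calA(K)$ if and only if the images of $\mu$ under all maps $(x,y)\mapsto(\lan w,x\ran,\lan w,y\ran)$ vanish. This means that $\widehat\mu(\alpha w,\beta w)=0$ for all $w\in\R^d$ and $\alpha,\beta\in\R$. The second condition says the same for $\alpha,\beta>0$. They are equivalent because $\widehat\mu$ is entire.
\end{proof}

\begin{lemma}\label{alone}
Let $\pi:Z\to Z'$ be a continuous map of compact metric spaces and let $S\subset Z$ be $\sigma$-compact. Let $S'$ be the set of points of $S$ whose fibre contains another point of $S$. Then $S'$ is $\sigma$-compact, and every measure $\mu$ on $Z$ satisfies
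\[
|\mu|(S\setminus S')\le\|\pi_*\mu\|+|\mu|(Z\setminus S).
\]
\end{lemma}

\begin{proof}
The set $S'$ is a projection of the $\sigma$-compact set $\{(P,Q)\in S\times S:P\ne Q,\ \pi(P)=\pi(Q)\}$. If $C_1,\dots,C_l$ are disjoint compact subsets of $S\setminus S'$, then the sets $\pi(C_i)$ are disjoint and $S\cap\pi^{-1}(\pi(C_i))=C_i$. So $\sum_i|\mu(C_i)|$ is bounded by the right-hand side, and the claim follows by regularity.
\end{proof}

Let $\calP_\nu$ be the space of polynomial maps $\R^D\to\R^d$ of degree at most $\nu$, with Lebesgue measure. The values of such a map can be prescribed at any $\nu+1$ distinct points.

\begin{lemma}[cf. \cite{SYC}]\label{count}
Let $\Lambda_\alpha:\calP_\nu\to\R^s$ be affine maps depending polynomially on $\alpha\in\R^l$. Suppose that they are surjective for all $\alpha$ in a set $A$ of Hausdorff dimension less than $s$. Then almost every $\iota\in\calP_\nu$ satisfies $\Lambda_\alpha\iota\ne0$ for all $\alpha\in A$.
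\end{lemma}

\begin{proof}
Near a point of $A$, the equation $\Lambda_\alpha\iota=0$ determines $s$ coordinates of $\iota$ as smooth functions of $\alpha$ and of the other coordinates. Thus the exceptional set is covered by countably many Lipschitz images of subsets of $A\times\R^{\dim\calP_\nu-s}$. Its Hausdorff dimension is less than $\dim\calP_\nu$.
\end{proof}

For a finite set $B\subset\R^d$, let $\rk B$ denote the dimension of its linear span \textit{over $\Q$}.

\begin{lemma}\label{rank}
Let $K_0\subset\R^D$ be a compact set of upper box dimension at most $n$. For almost every $\iota\in\calP_\nu$, all distinct points $a_1,\dots,a_m\in K_0$ with $m\le\nu+1$ satisfy
\[
\rk\{\iota(a_1),\dots,\iota(a_m)\}\ge(1-n/d)\,m.
\]
\end{lemma}

\begin{proof}
If the inequality fails, there is an integer $r\times m$ matrix $[q_{ij}]$ of rank $r>mn/d$ such that $\sum_jq_{ij}\iota(a_j)=0$ for all $i$. These are $rd$ independent linear equations for $\iota$, and the tuples $(a_j)$ form a set of Hausdorff dimension at most $mn<rd$. Apply Lemma \ref{count} to each of the countably many matrices.
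\end{proof}

\section{Measures vanishing on $\calM(X)$}

Let $X\subset\R^d$ be a closed smooth submanifold of dimension $n\ge1$. If $\alpha$ is a constant $e$-form on $\R^d$, then on $X\times X$
\[
\Phi_t^*\alpha=\sum_j(1-t)^jt^{e-j}\alpha_j,
\]
where $\alpha_j$ has degree $j$ in $x$ and degree $e-j$ in $y$, and does not depend on $t$. A form of top degree on $X\times X$ has degree $n$ in each variable. Let $dz$ be the volume form of $\R^d$. For $d=2n$ we put $\omega=(dz)_n$, so that
\begin{equation}\label{jac}
\Phi_t^*dz=(t(1-t))^n\omega.
\end{equation}
Given an orientation, we identify forms of top degree with measures. If $X$ is oriented, then $\omega=J\,dx\,dy$.

\begin{theorem}\label{below}
\leavevmode
\begin{enumerate}[(a)]
\item If $d=2n$ and $X$ is oriented, then $\omega\in\calA(X)$.
\item Suppose that $d<2n$, or that $d=2n$, $X$ is oriented and $\omega\equiv0$. Then $\calA(X)$ contains infinitely many linearly independent symmetric measures.
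\end{enumerate}
In particular, $X$ is not ridge complete if $d<2n$, or if $d=2n$ and $X$ is orientable.
\end{theorem}

\begin{proof}
By Lemma \ref{dual}, we only have to test against $g\circ\Phi_t$ with $g\in C_c^\infty(\R^d)$. Part (a) follows from \eqref{jac} and Stokes' theorem, because $g\,dz$ is exact.

The space $\calA(X)$ is invariant under exchanging $x$ and $y$. For (b) we construct elements of $\calA(X)$ with smooth densities and nonzero symmetric parts, which vanish outside sets of arbitrarily small volume. This suffices, since the unit sphere of a finite-dimensional subspace of $L^1$ is uniformly integrable.

If $d=2n$, put $U=X$. If $d<2n$, let $x^*$ be a point of $X$ farthest from the origin. The function $h_0=\lan x^*,\cdot\ran$ attains its maximum on $X$ only at $x^*$. Choose $c<h_0(x^*)$ such that $X\cap\{h_0\ge c\}$ lies in an oriented coordinate patch $U'$, and put $U=X\cap\{h_0>c\}$. In both cases
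\[
e=\max_{x,y\in U}\dim(T_x+T_y)<2n.
\]
The maximum is attained on an open set, hence at some $(x_0,y_0)$ with $x_0\ne y_0$.

\textbf{Case 1: $e\le2n-2$ or $d=2n$.} Since $T_{x_0}\cap T_{y_0}\ne\{0\}$, the space $T_{x_0}+T_{y_0}$ has a basis made of $n-1$ vectors of $T_{x_0}$ and $e-n+1$ vectors of $T_{y_0}$. Take a constant $e$-form $\alpha$ which is nonzero on this basis. Then $\alpha_{n-1}\neq0$ at $(x_0,y_0)$. Hence there are a function $\gamma$ supported in an arbitrarily small neighbourhood of $x_0$, and a closed compactly supported $(2n-e-1)$-form $\beta$ on $U$, such that
\[
\mu=\alpha_{n-1}\wedge d\gamma(x)\wedge\beta(y)
\]
is nonzero at $(x_0,y_0)$. Indeed, in positive degree an exact $\beta$ can take any value at $y_0$. In degree zero we have $U=X$ and take $\beta=1$.

The map $\Phi_t$ has rank at most $e$ on $U\times U$, so $\Phi_t^*(g\alpha)$ is closed there. By Stokes' theorem,
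\[
(1-t)^{n-1}t^{e-n+1}\int (g\circ\Phi_t)\,\mu=\int\Phi_t^*(g\alpha)\wedge d\gamma(x)\wedge\beta(y)=0.
\]
Thus $\mu\in\calA(X)$. Its density vanishes at $(y_0,x_0)$, so its symmetric part is nonzero.

\textbf{Case 2: $e=d=2n-1$.} Now $T_{x_0}\cap T_{y_0}$ is a line $\R v$. Choose a linear function $h$ close to $h_0$ such that $h(v)\ne0$, $h(x_0)\ne h(y_0)$, and $V=X\cap\{h>c\}$ satisfies $x_0,y_0\in V\subset U'$. Let $\phi\in C_c^\infty((c,\infty)^2)$ be a narrow bump at $(h(x_0),h(y_0))$, and put
\[
\mu=\phi(h(x),h(y))\,dh(x)\wedge(dz)_{n-1},\qquad \Psi_t(x,y)=(h(x),\Phi_t(x,y))\in\R\times\R^d.
\]
Then $\Psi_t^*(ds\wedge dz)=(1-t)^{n-1}t^n\,dh(x)\wedge(dz)_{n-1}$. This form is nonzero at $(x_0,y_0)$, because the kernel of $d\Phi_t$ there is spanned by $(tv,-(1-t)v)$.

The set $V\times V$ is the full preimage under $\Psi_t$ of the unbounded convex open set
\[
O=\{(s,z):s>c,\ h(z)>(1-t)s+tc\}.
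\]
So $\Psi_t:V\times V\to O$ is proper and not surjective, and its degree is zero. Up to a constant factor, $(g\circ\Phi_t)\mu$ is the pullback of the form
\[
g(z)\,\phi\big(s,(h(z)-(1-t)s)/t\big)\,ds\wedge dz,
\]
which has compact support in $O$. Hence its integral is zero and $\mu\in\calA(X)$. The density of $\mu$ vanishes at $(y_0,x_0)$. It also vanishes unless $dh\neq0$ on $T_x$ and $h(x)$ is close to $h(x_0)$, and the volume of this set tends to zero with the width of the bump.
\end{proof}

\section*{\large{Ridge completeness in general position}}

\section{Approximation by cosine kernels for $d>2n$}\label{above}

For a finite set $B\subset\R^d$ put $\delta(B)=2\rk B-\#B$.

\begin{definition}
Let $p\ge2$ be an integer. A set $K\subset\R^d$ is \textit{$p$-sparse} if its subsets satisfy $\delta(B)\ge1$ when $1\le\#B\le p$, and $\delta(B)\ge3$ when $\#B\in\{p+1,p+2\}$.
\end{definition}

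We use the definition in the following way. Suppose that a subset of $K$ is built by adding at most two points at a time, and that $\delta\le2$ at every stage. Then the subset has at most $p$ points, and $\delta\ge1$ at every nonempty stage.

Define a bipartite graph $\Gamma(K)$ as follows. The vertices of the first kind are the sums $a+b$, and those of the second kind are the differences $a-b$ taken up to sign, where $a,b\in K$. Each unordered pair $\{a,b\}$, possibly with $a=b$, is an edge joining its sum to its difference. There are no multiple edges. Let $o$ denote the zero difference. The edges at $o$ are exactly the pairs $\{a,a\}$.

\begin{lemma}\label{forest}
If $K$ is $p$-sparse, then $\Gamma(K)$ has no cycles, and its paths have at most $p(p+1)$ edges.
\end{lemma}

\begin{proof}
Consider a walk with vertices $v_0,v_1,\dots$ and edges $e_1,e_2,\dots$, where $e_j$ joins $v_{j-1}$ to $v_j$ and $e_{j+1}\neq e_j$. Assume that $o$ occurs only as an end of the walk, if at all. We regard $v_j$ as a vector, choosing either sign for a difference, and $e_j$ as a subset of $K$. The points of $e_j$ have the form $(\pm v_{j-1}\pm v_j)/2$. Put
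\[
B_j=e_1\cup\dots\cup e_j,\qquad V_j=\spa_\Q B_j=\spa_\Q\{v_0,\dots,v_j\},\qquad\delta_j=\delta(B_j).
\]

\textbf{Step 1. Lengths of paths.} Call an index $j\ge2$ \textit{free} if $v_j\notin V_{j-1}$. In this case $e_j$ consists of two points outside $V_{j-1}$, and $\delta_j=\delta_{j-1}$. Otherwise $\delta_j=\delta_{j-1}-\#(e_j\setminus B_{j-1})$. By sparseness $\delta_1=\#e_1\le2$. Hence $\#B_j\le p$ and $\delta_j\ge1$ for all $j$. A set of $p$ points carries $p(p+1)/2$ edges, and a path meets $o$ at most once. This gives the bound on paths.

\textbf{Step 2. If $j=1$ or $j$ is free, then $e_{j+1}\not\subset B_j$.} No other edge contained in $e_j$ shares a vertex with $e_j$. This settles the case $j=1$. If $j$ is free, take the linear functional on $V_j$ which vanishes on $V_{j-1}$ and equals $1$ at $v_j$. It equals $\pm1/2$ on $e_j$ and $0$ on the rest of $B_j$. So an edge in $B_j$ with the vertex $v_j$ is contained in $e_j$, and therefore equals $e_j$.

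Since $\delta_{j+1}\ge1$, we obtain by induction:
\begin{equation}\label{forever}
\text{if $\delta_j=1$, and $j=1$ or $j$ is free, then all later indices are free.}
\end{equation}

\textbf{Step 3. Cycles through $o$.} Start such a cycle at $v_0=o$. Then $\delta_1=1$, so all later indices are free and the walk cannot return to $o$.

\textbf{Step 4. Cycles avoiding $o$.} Walk around such a cycle indefinitely. Only finitely many indices are free. Let $j\ge2$ be the first one which is not. By Step 2, $\delta_j=1$ and $e_j=\{a,c\}$, where $c\notin B_{j-1}$ and $a\in e_i$ for some $i<j$. By \eqref{forever} no later index is free. So no later edge adds a point, and all edges of the cycle lie in $B_j$.

If we restart the walk at $e_i$, the indices between $i$ and $j$ remain free and $j$ remains non-free. So we may assume that $i=1$ and $e_1=\{a,b\}$. The vectors $v_0,\dots,v_{j-1}$ form a basis of $V_j$. Let $\lambda$ be the coordinate along $v_0$. Since $c=\pm v_{j-1}\pm a$, it equals $\pm1/2$ at $a,b,c$ and vanishes on the rest of $B_j$. Since $v_j=\pm v_{j-1}\pm2a$, we have $\lambda(v_j)=\pm1$. Hence $e_{j+1}\subset\{a,b,c\}$, and so $e_{j+1}$ meets $e_j$.

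Now restart the walk at $e_j$. Its second index is not free. As we have just seen, all edges of the cycle then lie in the three-point set $e_j\cup e_{j+1}$. But the cycle contains two different edges with the same sum, and these occupy four points. This is a contradiction.
\end{proof}

\begin{theorem}\label{sparse}
Let $K\subset\R^d$ be compact and $p$-sparse, and put $C_p=3^{p(p+1)/2}$. Then $K$ is ridge complete. Every symmetric $k\in C(K\times K)$ has a representation \eqref{TH} with $\|g\|_\infty,\|h\|_\infty\le C_p\|k\|_\infty$. For every $\varepsilon>0$ there are $c_j,b_j\in\R$ and $w_j\in\R^d$ such that
\begin{equation}\label{cos}
\sup_{x,y\in K}\Big|k(x,y)-\sum_{j=1}^mc_j\cos(\lan w_j,x\ran+b_j)\cos(\lan w_j,y\ran+b_j)\Big|\le\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1. The representation.} Let $Z$ be the compact space of unordered pairs in $K$. Let $\pi_1,\pi_2$ be the maps of $Z$ onto the two compact spaces of vertices. Put $S_0=Z$, and let $S_{i+1}$ consist of the edges in $S_i$ each of whose vertices lies on another edge in $S_i$. An edge in $S_i$ is the middle edge of a non-backtracking walk of length $2i+1$. By Lemma \ref{forest}, $S_L=\emptyset$ for $L=p(p+1)/2$. For any measure $\mu$ on $Z$, Lemma \ref{alone} gives
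\[
|\mu|(Z\setminus S_{i+1})\le3|\mu|(Z\setminus S_i)+\|(\pi_1)_*\mu\|+\|(\pi_2)_*\mu\|.
\]
Hence $\|\mu\|\le\frac12C_p(\|(\pi_1)_*\mu\|+\|(\pi_2)_*\mu\|)$. This is a lower bound for the adjoint of the operator $(h,g)\mapsto h\circ\pi_1+g\circ\pi_2$. So the operator maps onto $C(Z)$, with the stated bound. It remains to extend $g$ and $h$ by Tietze's theorem and to replace $g$ by its even part.

\textbf{Step 2. Cosines.} We have
\[
2\cos(\lan w,x\ran+b)\cos(\lan w,y\ran+b)=\cos\lan w,x-y\ran+\cos(\lan w,x+y\ran+2b).
\]
Replacing $b$ by $b+\pi/2$ changes the sign of the last term. So both terms on the right lie in the span of the cosine kernels. By the Stone--Weierstrass theorem, \eqref{TH} implies \eqref{cos}.

\textbf{Step 3. Ridge completeness.} Fix $P=(x,y)\in K\times K$. Call $Q=(x',y')\in K\times K$ a partner of $P$ if $Q\ne P$ and $\Phi_t(Q)=\Phi_t(P)$ for a rational $t\in I$. A partner determines this $t$. Start from $B=\{x,y\}$ and add the points of the partners, one partner at a time. Each addition raises the rank by at most one. If it does raise the rank, then $x'$ and $y'$ are distinct and both are new. Thus $\delta\le2$ throughout, and $P$ has finitely many partners.

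Consequently every $P$ is alone in its $\Phi_t$-fibre for some rational $t$. Let $\mu\in\calA(K)$. By Lemmas \ref{dual} and \ref{alone}, $K\times K$ is a countable union of $|\mu|$-null sets. So $\mu=0$.
\end{proof}

\begin{corollary}\label{fractal}
Let $K_0\subset\R^D$ be a compact set of upper box dimension at most $n<d/2$, and let $\nu>p=\lfloor2d/(d-2n)\rfloor$. Almost every $\iota\in\calP_\nu$ is injective on $K_0$ and has a $p$-sparse image $K=\iota(K_0)$. Thus the conclusions of Theorem \ref{sparse} hold for $K$.
\end{corollary}

\begin{proof}
Lemma \ref{rank} with $m=2$ gives injectivity. The same lemma gives $\delta(B)\ge(1-2n/d)\#B$ for all $B\subset K$ with $\#B\le p+2$.
\end{proof}

\section{Characterization of $\calM(X)$ for $d=2n$}

In this section $d=2n$ and $X$ is a closed connected \textit{Nash} submanifold of $\R^d$, that is, it is real analytic and semialgebraic. We use the standard properties of semialgebraic sets \cite[Chapters 2 and 9]{BCR}. They have finite stratifications into Nash manifolds, and their dimension is not raised by taking closures or semialgebraic images. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on a Nash manifold is analytic on a dense open set. A closed semialgebraic set of codimension at least two does not disconnect any connected open set.

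Put $N=X\times X$ and
\[
\Phi:I\times N\to I\times\R^d,\qquad\Phi(t,P)=(t,\Phi_t(P)).
\]
This map is proper. By \eqref{jac}, its critical set is $I\times\Sigma$, where
\[
\Sigma=\{\omega=0\}=\{(x,y)\in N:T_x+T_y\ne\R^d\}.
\]
A point $P=(x,y)$ defines the segment $t\mapsto\Phi(t,P)$, with direction $\ell_P=(1,y-x)$. A \textit{pencil along $P$} is a family of covectors
\[
\zeta_t=(-\lan w_t,y-x\ran,\,w_t),\qquad w_t=(1-t)\xi_0+t\xi_1,\quad(\xi_0,\xi_1)\ne(0,0).
\]
They all annihilate $\ell_P$. We need two kinds of pencils.
\begin{enumerate}
\item[(P1)] Let $P\notin\Sigma$ and $0\ne\theta\in T_P^*N$. There is a pencil with $\Phi^*\zeta_t=t(1-t)\theta$ at $(t,P)$ for all $t$. Indeed, $\R^d=T_x\oplus T_y$, so we can take $\xi_1\perp T_y$ and $\xi_0\perp T_x$ with $\theta(\dot x,\dot y)=\lan\xi_1,\dot x\ran+\lan\xi_0,\dot y\ran$.
\item[(P2)] Let $P\in\Sigma$. There is a pencil with $\Phi^*\zeta_t=0$ at $(t,P)$ for all $t$. Take $\xi_0=\xi_1\perp T_x+T_y$.
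\end{enumerate}

\begin{definition}
We call $X$ \textit{transversal} if, for every $P\in N$ and every pencil along $P$, each open subinterval of $I$ contains a point $t$ such that
\begin{equation}\label{trans}
\lan\zeta_t,\ell_Q\ran\ne0\quad\text{for all }Q\in N\setminus\{P\}\text{ with }\Phi_t(Q)=\Phi_t(P).
\end{equation}
\end{definition}

In particular, this condition excludes hypersurfaces which are ruled by our segments in two different ways.

\begin{proposition}\label{ae}
Let $X_0\subset\R^D$ be a closed connected Nash manifold of dimension $n$, and let $\nu\ge8d+1$. For almost every $\iota\in\calP_\nu$ which embeds $X_0$, the manifold $X=\iota(X_0)$ is transversal.
\end{proposition}

\begin{proof}
Five equally spaced points of a line have rank at most $2<5/2$. So by Lemma \ref{rank} we may assume that $X$ contains no line segment.

Suppose that \eqref{trans} fails on an interval for some $P=(x,y)$ and some pencil. On a smaller interval we can choose the offending point $Q=(x'(t),y'(t))$ analytically. Since $\ell_Q-\ell_P=(0,(x-x')/t)$, we have
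\begin{equation}\label{bad}
(1-t)(x'-x)+t(y'-y)=0,\qquad\lan w_t,x'-x\ran=0,
\end{equation}
with $x'\ne x$ and $y'\ne y$. If one of the curves $x',y'$ were constant, the other would trace a segment. If they coincided, they would equal $\Phi_t(P)$, which gives a segment when $x\neq y$ and $Q=P$ when $x=y$. Hence, on a still smaller interval, the two curves are injective, their images are disjoint, and $w_t\ne0$.

Put $L=4d+1$. We obtain rational numbers $t_1,\dots,t_L\in I$ with $w_{t_i}\ne0$, and $2L$ distinct points $a_i,b_i\in X_0$, such that \eqref{bad} holds for $t=t_i$, $x'=\iota(a_i)$, $y'=\iota(b_i)$. For fixed $(t_i)$ these are $L(d+1)$ independent affine equations for $\iota$. The parameters are the points $a_i,b_i$ and the vectors $x,y,\xi_0,\xi_1\in\R^d$. They range over a set of dimension $Ld+4d<L(d+1)$. Apply Lemma \ref{count} to each of the countably many tuples $(t_i)$.
\end{proof}

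For the rest of the section, $X$ is transversal.

\begin{lemma}\label{thin}
\leavevmode
\begin{enumerate}[(a)]
\item We have $\dim\Sigma<d$. If $Y\subset N$ is a submanifold of dimension less than $d$, then $\Phi|_{I\times Y}$ is an immersion on a dense open set.
\item If $Z\subset N$ is compact and semialgebraic of dimension $e<d$, then the set
\[
E(Z)=\{(t,P)\in I\times Z:\ \Phi_t(Q)=\Phi_t(P)\text{ for some }Q\in Z\setminus\{P\}\}
\]
has dimension at most $e$.
\item A measure in $\calA(X)$ carried by such a set $Z$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be a submanifold which has dimension less than $d$ or lies in $\Sigma$. Write $R_Y(t,P)$ for the range of the differential of $\Phi|_{I\times Y}$ at $(t,P)$. It contains $\ell_P$. By (P2), or by (P1) with $\theta$ conormal to $Y$, some pencil along $P$ annihilates $R_Y(t,P)$ for all $t$. So transversality rules out the following situation:
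\begin{itemize}
\item[$(*)$] for all $(t,P)$ in a nonempty open subset of $I\times Y$ there is $Q\ne P$ with $\Phi_t(Q)=\Phi_t(P)$ and $\ell_Q\in R_Y(t,P)$.
\end{itemize}

(a) Suppose that the points at which $\Phi|_{I\times Y}$ is an immersion are not dense. By the rank theorem, $\Phi$ maps some open subset of $I\times Y$ submersively onto a manifold, with fibres of positive dimension. The space $R_Y$ is constant along these fibres, and this gives $(*)$. So the points of immersion are dense. In particular, $\Sigma$ contains no nonempty open subset of $N$.

(b) Otherwise $E(Z)$ contains a nonempty open subset $W$ of $I\times Y$ for some $e$-dimensional stratum $Y$ of $Z$. After shrinking $W$, the map $\Phi|_W$ is an immersion, and $Q$ can be chosen as an analytic function of $(t,P)\in W$ with values in one stratum $Y'$. Differentiating $\Phi(t,Q)=\Phi(t,P)$ gives $R_Y(t,P)\subset R_{Y'}(t,Q)$. The first space has dimension $e+1$ and the second has dimension at most $e+1$. So they are equal, and we get $(*)$ again.

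(c) We use induction on $e$. Let $Z'$ be the set of $P\in Z$ such that $(t,P)\in E(Z)$ for infinitely many $t$. It is semialgebraic, and by (b) it is empty or has dimension less than $e$. Every other point of $Z$ is alone in its fibre of $\Phi_t|_Z$ for some rational $t$. By Lemmas \ref{dual} and \ref{alone}, the measure is carried by the closure of $Z'$.
\end{proof}

We recall the following facts about the analytic wave front set $\WF$ of a distribution \cite[Theorems 8.4.5, 8.5.1, 8.5.4$'$ and 8.6.1]{Hormander}.
\begin{enumerate}
\item[(W1)] A distribution $f$ is real analytic exactly where $\WF(f)$ is empty. Multiplication by a nonvanishing analytic function does not change $\WF(f)$.
\item[(W2)] If $F$ is an analytic map and $F^*$ annihilates no covector in $\WF(f)$, then $F^*f$ is defined and $\WF(F^*f)\subset F^*\WF(f)$.
\item[(W3)] If the support of $f(s,v)$ is bounded in $v$ and $(s;\zeta)\in\WF(\int f\,dv)$, then $(s,v;\zeta,0)\in\WF(f)$ for some $v$.
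\item[(W4)] If an analytic vector field annihilates $f$, then every covector in $\WF(f)$ annihilates this field.
\end{enumerate}

\begin{lemma}\label{analytic}
If $\mu\in\calA(X)$, then $\mu=u|\omega|$ on $N\setminus\Sigma$, where $u$ is real analytic.
\end{lemma}

\begin{proof}
The formula defines $u$ as a distribution. Let $P\notin\Sigma$ and $0\ne\theta\in T_P^*N$. Take the pencil (P1) and a point $t_0$ satisfying \eqref{trans}. The map $\Phi$ is an analytic diffeomorphism of a neighbourhood $I'\times U$ of $(t_0,P)$ onto an open set $O$. Put $\rho=\Phi_*(dt\otimes\mu|_{N\setminus U})$.

Let $f$ be the image of $dt\otimes\mu|_{N\setminus U}$ under $(t,x,y)\mapsto(t,z,v)=(t,\Phi_t(x,y),y-x)$. Then
\[
(\partial_t+\lan v,\nabla_z\ran)f=0,\qquad\rho=\int f\,dv.
\]
By (W3) and (W4), a covector in $\WF(\rho)$ over $\Phi(t_0,P)$ annihilates $\ell_Q$ for some $Q\in N\setminus U$ with $\Phi_{t_0}(Q)=\Phi_{t_0}(P)$. By \eqref{trans}, $\zeta_{t_0}$ is not such a covector.

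By Lemma \ref{dual}, $\rho=-\Phi_*(dt\otimes\mu|_U)$. By \eqref{jac}, the pullback of $\rho|_O$ to $I'\times U$ is $-(t(1-t))^{-n}(1\otimes u)$. Hence $(t_0,P;0,\theta)\notin\WF(1\otimes u)$. By (W4), the covectors in $\WF(1\otimes u)$ have no $dt$ component. So we may restrict to $t=t_0$ by (W2), and we get $(P;\theta)\notin\WF(u)$. Now apply (W1).
\end{proof}

Fix a stratification of $\Sigma$ and call its strata of dimension $d-1$ \textit{walls}. Near a point of a wall, $\Sigma$ coincides with this wall. The remaining strata form a closed set $\Sigma'$ of codimension at least two in $N$. For $\mu\in\calA(X)$ and a local orientation of $N$, we write $\mu=\kappa\,\omega$ outside $\Sigma$. Thus $\kappa=\pm u$, according to the sign of $\omega$.

\begin{lemma}\label{wall}
Let $\mu\in\calA(X)$ and let $Y$ be a wall. Every nonempty open set $W\subset I\times Y$ contains a point $(t_0,P_0)$ with one of the following properties:
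\begin{enumerate}[(a)]
\item $\kappa$ extends analytically to a neighbourhood of $P_0$, and $\Phi(t_0,P_0)$ is an interior point of $\Phi(I\times N)$;
\item $\kappa$ extends to a constant in a neighbourhood of $P_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. A normal form.} By Lemma \ref{thin} we can shrink $W$ so that it misses $E(\Sigma)$ and $\Phi|_W$ is an embedding. Choose local analytic coordinates $(s,r)\in\R^d\times\R$ in the target such that $\Phi(W)=\{r=0\}$. If $\varrho$ is an analytic defining function of $I\times Y$, then $(s\circ\Phi,\varrho)$ are local coordinates in the source. Since $\dim\Sigma<d$, the function $r\circ\Phi$ is not identically zero. So $r\circ\Phi=\varrho^ma$, where $m\ge1$, the function $a$ is analytic, and $a\ne0$ at some $(t_0,P_0)\in W$. Replacing $\varrho$ by $\varrho|a|^{1/m}$ and $r$ by $\pm r$, we obtain near this point
\[
\Phi(s,\varrho)=(s,\varrho^m).
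\]
By \eqref{jac}, $\omega$ changes sign across the wall if and only if $m$ is even.

Since $(t_0,P_0)\notin E(\Sigma)$, all other points of its fibre are regular. The fibre is compact and discrete, hence finite. By properness, the preimage of a small coordinate ball $O$ centred at $\Phi(t_0,P_0)$ is a disjoint union $O_0\cup O_1\cup\dots\cup O_l$. Here the normal form holds on $O_0$, and $\Phi$ maps each of the other sets diffeomorphically onto $O$.

Regard $u$ as a function of $(t,P)$ which does not depend on $t$. By Lemma \ref{analytic}, the function $F=\sum_{i\ge1}u\circ(\Phi|_{O_i})^{-1}$ is analytic on $O$. In view of \eqref{jac}, the equation $\Phi_*(dt\otimes\mu)=0$ reads
\begin{equation}\label{sheets}
F(s,r)+\sum_{\varrho\in\R,\ \varrho^m=r}u(s,\varrho)=0,\qquad(s,r)\in O,\quad r\ne0.
\end{equation}

\textbf{Step 2. Odd $m$.} Here $u=-F\circ\Phi$ extends analytically, $\omega$ keeps its sign, and $\Phi(O_0)=O$. This is (a).

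\textbf{Step 3. Even $m$.} By \eqref{sheets}, $F=0$ for $r<0$. Hence $F\equiv0$ and $u(s,-\varrho)=-u(s,\varrho)$. So there is a smooth function $H$ on $O\cap\{r>0\}$ such that $H\circ\Phi=u$ for $\varrho>0$ and $H\circ\Phi=-u$ for $\varrho<0$. Since $u$ does not depend on $t$, the covector $dH$ annihilates the directions of the segments of both preimages.

Suppose that $\theta=du(P)\ne0$ at some point $(t,P)\in O_0$ with $\varrho>0$. Then the pencil (P1) equals $t(1-t)\,dH$ along an open piece of the segment of $P$. Thus \eqref{trans} fails on an interval, with $Q$ given by the second preimage. This contradiction shows that $u$ is constant for $\varrho>0$. Both $u$ and $\omega$ change sign across the wall, so we get (b).
\end{proof}

\begin{theorem}\label{critical}
Let $X\subset\R^{2n}$ be a transversal closed connected Nash manifold of dimension $n$. If $X$ is non-orientable, then $\calA(X)=\{0\}$. If $X$ is oriented, then $\calA(X)=\R\,\omega$, and the support of $\omega$ is $X\times X$.
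\end{theorem}

\begin{proof}
Let $\mu\in\calA(X)$, and let $G$ be the open set of points of $N$ near which $\kappa$ extends to a constant.

\textbf{Step 1. The set $G$ is not empty.} The set $\Phi(I\times N)$ is closed in $I\times\R^d$ and semialgebraic, with nonempty interior and nonempty complement. So its boundary in $I\times\R^d$ has dimension $d$. The preimage of this boundary lies in $I\times\Sigma$ and has dimension at least $d$. Hence it contains a nonempty open subset $W$ of $I\times Y$ for some wall $Y$. For this $W$, only case (b) of Lemma \ref{wall} is possible.

\textbf{Step 2. We have $G=N$.} Let $P\in N\setminus\Sigma'$ lie in the closure of $G$. If $P\notin\Sigma$, then $P\in G$ by analyticity. If $P$ lies on a wall, take a small ball around $P$ which the wall cuts into two connected halves. By analyticity, $\kappa$ is constant on one half. By Lemma \ref{wall}, it extends analytically across some point of the wall inside the ball. So it equals the same constant on the other half, and $P\in G$.

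Since $N\setminus\Sigma'$ is connected, it is contained in $G$. Since $\Sigma'$ does not disconnect any ball, $G=N$.

\textbf{Step 3.} Thus $\kappa$ is a locally constant function on the orientation double cover of $N$, and it changes sign with the orientation. If $X$ is non-orientable, then so is $N$. The cover is then connected and $\kappa=0$, so $\mu$ is carried by $\Sigma$. If $X$ is oriented, then $\kappa$ is a constant on $N$. In this case $\mu-\kappa\omega$ is carried by $\Sigma$, and it belongs to $\calA(X)$ by Theorem \ref{below}(a). In both cases Lemma \ref{thin}(c) shows that the measure carried by $\Sigma$ is zero. Finally, $\omega$ has full support because $\dim\Sigma<d$.
\end{proof}

\section{Generic manifolds}

\begin{theorem}\label{generic}
Let $X_0$ be a closed connected smooth manifold of dimension $n\ge1$, and let $d\ge2n$. For a residual set of smooth embeddings $\iota:X_0\to\R^d$, the image $X=\iota(X_0)$ has the following properties.
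\begin{enumerate}[(a)]
\item If $d>2n$, then $X$ is ridge complete, and every symmetric $k\in C(X\times X)$ satisfies \eqref{TH} and \eqref{cos}.
\item If $d=2n$ and $X_0$ is non-orientable, then $X$ is ridge complete.
\item If $d=2n$ and $X_0$ is oriented, then $\calM(X)$ is the hyperplane \eqref{hyperplane}, and every proper compact subset of $X$ is ridge complete.
\end{enumerate}
\end{theorem}

\begin{proof}
The embeddings form an open subset of $C^\infty(X_0,\R^d)$, which is nonempty by Whitney's theorem. So they form a Baire space. By Nash's theorem \cite{Nash}, we may assume that $X_0$ is a Nash submanifold of some $\R^D$. Polynomial maps are dense in $C^\infty(X_0,\R^d)$. Hence Corollary \ref{fractal} and Proposition \ref{ae} provide a dense set of embeddings whose image is $p$-sparse (for $d>2n$, with $p$ fixed) or transversal (for $d=2n$).

We pull all functions back to $X_0\times X_0$ and write $\calM_\iota$ and $J_\iota$ for the pullbacks of $\calM(X)$ and $J$. Let $(k_j)$ be dense in $C(X_0\times X_0)$. A fixed finite sum of ridge products depends continuously on $\iota$ after pullback. So the conditions
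\[
\operatorname{dist}(k_j,\calM_\iota)<1/l,\qquad j,l\ge1,
\]
are open. In cases (a) and (b) they are dense, by Theorems \ref{sparse} and \ref{critical}. This gives ridge completeness.

For the rest of (a), let $(k_j')$ be dense in the unit sphere of the space of symmetric continuous functions. Consider the condition that $k_j'$ is at distance less than $1/4$ from some function \eqref{TH} with $\|g\|_\infty,\|h\|_\infty\le C_p$. It is open, and it is dense by Theorem \ref{sparse}. If it holds for all $j$, then every symmetric $k$ is within $\|k\|_\infty/2$ of a function \eqref{TH} with $\|g\|_\infty,\|h\|_\infty\le C_p\|k\|_\infty$. Applying this to the successive remainders and summing gives \eqref{TH}. As before, \eqref{TH} implies \eqref{cos}.

In case (c) we use the open conditions $\operatorname{dist}(k_j,\calM_\iota+\R J_\iota)<1/l$. They are dense by Theorem \ref{critical}, because $\int J\,\omega>0$ for transversal $X$. For each member of a countable base of nonempty open sets we also require that $J_\iota$ does not vanish identically on it. These conditions are open and dense too. If all of them hold, then $\calM(X)$ has codimension at most one and $\omega$ has full support. By Theorem \ref{below}(a), $\calA(X)=\R\,\omega$, which is \eqref{hyperplane}. If $K\subsetneq X$ is compact, then $\calA(K)$ consists of the multiples of $\omega$ carried by $K\times K$. So $\calA(K)=\{0\}$.
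\end{proof}

\begin{corollary}
For a generic closed connected $n$-dimensional manifold $X\subset\R^d$, the space $\calM(X)$ contains all Mercer kernels on $X$ exactly in the following cases: $d>2n$; $d=2n$ and $n$ is odd; $d=2n$ and $X$ is non-orientable. In the other cases this fails for every embedding.
\end{corollary}

\begin{proof}
The kernels $f(x)f(y)$ span a dense subspace of the symmetric continuous functions. So $\calM(X)$ contains all Mercer kernels if and only if $\calA(X)$ contains no nonzero symmetric measure. Since $J(y,x)=(-1)^nJ(x,y)$, the claim follows from Theorems \ref{below} and \ref{generic}.
\end{proof}

\section{Discussion}

The obstruction given by $\omega$ can be large. Consider the torus in $\R^4$ with points $x=(\cos\alpha,\sin\alpha,\cos\beta,\sin\beta)$, and let $y$ have the angles $\alpha',\beta'$. Then $J=-\sin(\alpha-\alpha')\sin(\beta-\beta')$. For the Mercer kernel $k=\cos(\alpha+\beta-\alpha'-\beta')$, which has norm one, Theorem \ref{below}(a) gives
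\[
\operatorname{dist}(k,\calM(X))\ge\frac{\iint kJ}{\iint|J|}=\frac{1/4}{4/\pi^2}=\frac{\pi^2}{16}>0.6.
\]
The bound $0.6$ persists under small $C^1$ perturbations of the torus. Yet for a generic perturbation, the distance drops to zero as soon as an arbitrarily small open disc is removed.

Genericity cannot be dropped from Theorem \ref{generic}. For example, a round two-dimensional sphere lies in a three-dimensional affine subspace, so by Theorem \ref{below} it is not ridge complete in any $\R^d$. Finally, the coefficients $c_j$ in \eqref{cos} may have either sign, as in \cite[Theorem 5.1]{DKW}, and our proofs give no bound on the number of terms.

\end{document}
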